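# A Short Proof of the Full Kullback–Leibler Support of the Autoregressive Dependent Tailfree Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** The autoregressive dependent tailfree process is a prior for related probability distributions. Hanson, Jara and Zhao (2012) established its full Kullback–Leibler support for finitely many strata, the logistic link, and a precision function satisfying $\sum_l\rho(l)^{-1/2}<\infty$. This paper gives a short, self-contained proof of their theorem. The divergence is written as a series of independent nonnegative terms. Each term can be arbitrarily small, and the inequality $\log\cosh u\le u^2/2$ shows that the series has finite mean. The random densities are never constructed. The argument needs only $\sum_l\rho(l)^{-1}<\infty$. In the same setting, this condition and finite divergence from the centering distributions are shown to be necessary.

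**Keywords:** Kullback–Leibler support, Dependent processes, Tailfree processes, Chain rule

## 1 Introduction

Tailfree processes (Freedman 1963; Fabius 1964; Ferguson 1974) are a standard source of priors on probability distributions. They split the sample space repeatedly and divide the mass of each set at random between its two parts. A distribution $G$ is in the Kullback–Leibler support of a random distribution $F$ if $P\{\mathrm{D_{KL}}(G,F)<\delta\}>0$ for every $\delta>0$. Here $\mathrm{D_{KL}}(G,F)=\int\log(dG/dF)\,dG$ if $G\ll F$, and $\mathrm{D_{KL}}(G,F)=\infty$ otherwise. This property is the prior condition in the consistency theorem of Schwartz (1965).

Jara and Hanson (2011) built dependent tailfree processes from Gaussian processes. Hanson et al. (2012) used an autoregressive version for the baseline distributions of a stratified proportional hazards model, and their Theorem 1 gives its Kullback–Leibler support. Their proof moves the problem to the unit interval, obtains the random densities from a theorem of Kraft (1964), and splits the divergence into three terms. One term is handled by a lemma of Barron (1985). Another requires a beta approximation from Jara and Hanson (2011) and an estimate of absolute logarithmic moments from Ghosal et al. (1999).

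The closest earlier work concerns Polya trees. Lavine (1994) proved the support property by expressing the divergence through sums over the tree; see also Hjort and Walker (2009, Section 3). Barron et al. (1999) and Ghosal et al. (1999) work under $\sum_l a_l^{-1/2}<\infty$, where $a_l$ is the beta parameter at level $l$. Ghosal and van der Vaart (2017, Chapter 7) need only $\sum_l a_l^{-1}<\infty$, with an argument based on the random density and its truncations. Corrêa et al. (2025) use series representations of entropy functionals of Polya trees. These last two works are described from memory, and no step below relies on them. Watson et al. (2014) compute the mean divergence between a Polya tree and its centering distribution.

In this paper, the target distribution and the random distribution are compared node by node, so that every term of the resulting series is nonnegative. With this arrangement there is no separate approximation error, and the random measure need not be shown to have a density. No absolute moments are needed either: expectation and summation commute, and the linear part of each term has mean zero. The chain rule that produces the series is classical (see Böcherer 2013 for finite trees and Gray 2011 for the passage to the limit), but it is proved here in full. Treating finitely many nodes by full support and the others by Markov's inequality is the device of the earlier proofs. The contribution is the reduction of the whole theorem to these two steps and one elementary identity.

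The rest of the paper is arranged as follows. Section 2 defines the process and states the results. Section 3 illustrates the hypotheses, and Section 4 contains closing comments. The complete proof of the support theorem is in Appendix A. Appendix B proves a converse, which Appendix A does not use.

## 2 The process and its support

### 2.1 Binary partitions and the chain rule

Let $E=\{0,1\}$ and $E^*=\bigcup_{m\ge0}E^m$, and write $|\epsilon|$ for the length of $\epsilon\in E^*$. A sequence of binary partitions consists of partitions $\pi_m=\{B_\epsilon:\epsilon\in E^m\}$ of $\mathbb R^+$ into Borel sets, with $B_\emptyset=\mathbb R^+$ and $B_\epsilon=B_{\epsilon0}\cup B_{\epsilon1}$. As in Hanson et al. (2012), the sets $B_\epsilon$ are always assumed to generate the Borel $\sigma$-field.

For $p\in[0,1]$ and $q\in(0,1)$, with $0\log0=0$, let
$$
d(p,q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}\ \ge 0
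$$
be the divergence between two Bernoulli distributions. We set $G(B_{\epsilon0}\mid B_\epsilon)=1/2$ when $G(B_\epsilon)=0$. The following form of the chain rule is proved in Appendix A.

**Lemma 1.** *Let $G$ and $F$ be Borel probability measures on $\mathbb R^+$, with $F(B_\epsilon)>0$ for every $\epsilon\in E^*$. Then, as an identity in $[0,\infty]$,*
$$
\mathrm{D_{KL}}(G,F)=\sum_{\epsilon\in E^*}G(B_\epsilon)\,d\big(G(B_{\epsilon0}\mid B_\epsilon),\,F(B_{\epsilon0}\mid B_\epsilon)\big). \tag{1}
$$

### 2.2 The autoregressive dependent tailfree process

Let $\mathcal J=\{1,\dots,J\}$ index the strata. For each $j\in\mathcal J$, let $\{B^j_\epsilon\}$ be the sequence of binary partitions cut at the dyadic quantiles of a continuous centering distribution $F_{\theta_j}$, so that $F_{\theta_j}(B^j_\epsilon)=2^{-|\epsilon|}$. Fix $c>0$, an increasing function $\rho:\mathbb N\to(0,\infty)$, and numbers $\kappa_{\epsilon0}\in(-1,1)$, $\epsilon\in E^*$. Set
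$$
\sigma_l^2=\frac{2}{c\rho(l)},\qquad h(x)=\frac{e^x}{1+e^x}.
$$

**Definition 1** (Hanson et al. 2012). *Let $\eta_{\epsilon0}=(\eta_{\epsilon0}(j):j\in\mathcal J)$, $\epsilon\in E^*$, be independent mean-zero Gaussian vectors with*
$$
\mathrm{Cov}\{\eta_{\epsilon0}(j),\eta_{\epsilon0}(j')\}=\sigma^2_{|\epsilon|+1}\,\kappa_{\epsilon0}^{|j-j'|}.
$$
*Random Borel probability measures $\{F_j:j\in\mathcal J\}$ on $\mathbb R^+$ form an autoregressive dependent tailfree process (ARDTFP) with logistic link if, almost surely,*
$$
F_j(B^j_{\epsilon0})=F_j(B^j_\epsilon)\,h\{\eta_{\epsilon0}(j)\}\qquad\text{for all }\epsilon\in E^*,\ j\in\mathcal J.
$$

The main result is proved in Appendix A.

**Theorem 1.** *Let $\{F_j:j\in\mathcal J\}$, $\mathcal J=\{1,\dots,J\}$, be an ARDTFP with logistic link, and suppose that $\sum_{l=1}^\infty\rho(l)^{-1}<\infty$. Let $G_1,\dots,G_J$ be probability distributions on $\mathbb R^+$ with $\mathrm{D_{KL}}(G_j,F_{\theta_j})<\infty$ for every $j$. Then, for every $\delta>0$,*
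$$
P\{\mathrm{D_{KL}}(G_j,F_j)<\delta,\ \forall j\in\mathcal J\}>0 .
$$

Since $\rho(l)^{-1}\le\rho(1)^{-1/2}\rho(l)^{-1/2}$, this contains Theorem 1 of Hanson et al. (2012), which assumes $\sum_l\rho(l)^{-1/2}<\infty$. The next result, proved in Appendix B, shows that neither finiteness condition can be weakened.

**Theorem 2.** *Let $\{F_j:j\in\mathcal J\}$ be an ARDTFP with logistic link, let $j\in\mathcal J$, and let $G$ be a probability distribution on $\mathbb R^+$. If $\sum_{l=1}^\infty\rho(l)^{-1}=\infty$ or $\mathrm{D_{KL}}(G,F_{\theta_j})=\infty$, then $\mathrm{D_{KL}}(G,F_j)=\infty$ almost surely.*

## 3 Illustrations

### 3.1 The quadratic precision function

The data analyses of Hanson et al. (2012) use truncated trees with $\rho(l)=l^2$. The untruncated process with this precision function violates $\sum_l\rho(l)^{-1/2}<\infty$, but it is covered by Theorem 1. Together with Theorem 2, this shows that its Kullback–Leibler support consists exactly of the collections $\{G_j\}$ with $\mathrm{D_{KL}}(G_j,F_{\theta_j})<\infty$ for all $j$.

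### 3.2 Infinitely many strata

Hanson et al. (2012) define the process for any $\mathcal J\subseteq\mathbb N$, while their model and their proof take $\mathcal J=\{1,\dots,J\}$. The proof in Appendix A applies to any finite $\mathcal J$. For infinite $\mathcal J$ the conclusion is false, even when $G_j=F_{\theta_j}$.

Indeed, the first term of (1) gives $\mathrm{D_{KL}}(F_{\theta_j},F_j)\ge d(1/2,h\{\eta_0(j)\})$. The event in Theorem 1 therefore forces $|\eta_0(j)|\le K$ for all $j$, where $K<\infty$ depends only on $\delta$. Given its values at earlier indices, $\eta_0(j)$ is normal with variance at least $\sigma_1^2(1-\kappa_0^2)>0$. Its conditional probability of lying in $[-K,K]$ is thus bounded away from one, and the event has probability zero.

## 4 Concluding remarks

For finitely many strata and the logistic link, the support theorem reduces to the fact that an integrable series of independent nonnegative variables, each of which can be arbitrarily small, can itself be arbitrarily small. The same series shows that the two finiteness conditions are necessary.

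The autoregressive form of the covariance is used in Appendix A only through its nonsingularity. Theorem 1 therefore holds, with the same proof, for any positive definite correlation matrices across the $J$ strata, and these may vary from node to node.

## Appendix A: Proof of Theorem 1

### The chain rule

We first prove Lemma 1. Let $D_m=\sum_{B\in\pi_m}G(B)\log\{G(B)/F(B)\}$, so that $D_0=0$. Replacing $B_\epsilon$ by its two parts increases this sum by exactly the term of (1) indexed by $\epsilon$. Hence $D_m$ is the sum of the terms with $|\epsilon|<m$, and it remains to show that $D_m\to\mathrm{D_{KL}}(G,F)$.

Let $g$ and $f$ be the densities of $G$ and $F$ with respect to $\mu=(G+F)/2$, and let $g_m$ and $f_m$ be their conditional expectations under $\mu$ given $\pi_m$. The partitions are nested and generate the Borel $\sigma$-field, so $(g_m,f_m)\to(g,f)$ $\mu$-a.e. by martingale convergence. The function
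$$
\psi(a,b)=a\log(a/b)-a+b=\sup_{t\in\mathbb R}\{at-b(e^t-1)\},\qquad a,b\ge0,
$$
with boundary values given by the supremum, is nonnegative, convex and lower semicontinuous. Moreover, $\int\psi(g,f)\,d\mu=\mathrm{D_{KL}}(G,F)$ and $\int\psi(g_m,f_m)\,d\mu=D_m$. Jensen's inequality gives $D_m\le\mathrm{D_{KL}}(G,F)$, and Fatou's lemma gives $\mathrm{D_{KL}}(G,F)\le\liminf_m D_m$. This proves the lemma.

### The support property

Set $w_{\epsilon j}=G_j(B^j_\epsilon)$ and $p_{\epsilon j}=G_j(B^j_{\epsilon0}\mid B^j_\epsilon)$. Since $0<h<1$, Lemma 1 applies to each $F_j$. Almost surely,
$$
\sum_{j\in\mathcal J}\mathrm{D_{KL}}(G_j,F_j)=\sum_{\epsilon\in E^*}Z_\epsilon,
\qquad
Z_\epsilon=\sum_{j\in\mathcal J}w_{\epsilon j}\,d\big(p_{\epsilon j},h\{\eta_{\epsilon0}(j)\}\big). \tag{A.1}
$$
The $Z_\epsilon$ are nonnegative and independent.

*Each term can be small.* The variable $Z_\epsilon$ is a continuous function of $\eta_{\epsilon0}\in\mathbb R^J$. This function has infimum zero, as is seen by letting $h\{\eta_{\epsilon0}(j)\}\to p_{\epsilon j}$ for every $j$. Because $|\kappa_{\epsilon0}|<1$, the Gaussian vector $\eta_{\epsilon0}$ is nonsingular and gives positive probability to every nonempty open set. Hence $P\{Z_\epsilon<t\}>0$ for every $t>0$.

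*The series has finite mean.* From $h(x)=e^{x/2}/\{2\cosh(x/2)\}$ and $1-h(x)=h(-x)$,
$$
d(p,h(x))=d(p,\tfrac12)-(p-\tfrac12)\,x+\log\cosh(x/2).
$$
Put $x=\eta_{\epsilon0}(j)$ and take expectations. The linear term vanishes, and the last term contributes at most $\sigma^2_{|\epsilon|+1}/8$ because $\log\cosh u\le u^2/2$. For each $j$, the weights $w_{\epsilon j}$ add up to one on every level, and $\sum_\epsilon w_{\epsilon j}\,d(p_{\epsilon j},\frac12)=\mathrm{D_{KL}}(G_j,F_{\theta_j})$ by Lemma 1. Therefore
$$
\sum_{\epsilon\in E^*}\mathbb E Z_\epsilon\le\sum_{j\in\mathcal J}\mathrm{D_{KL}}(G_j,F_{\theta_j})+\frac{J}{4c}\sum_{l=1}^\infty\frac1{\rho(l)}<\infty .
$$

*The series can be small.* Choose $N$ such that $T=\sum_{|\epsilon|\ge N}Z_\epsilon$ has mean less than $\delta/2$. Then $P\{T<\delta/2\}>0$. Fewer than $2^N$ strings have $|\epsilon|<N$, so (A.1) and independence give
$$
P\Big\{\sum_{j\in\mathcal J}\mathrm{D_{KL}}(G_j,F_j)<\delta\Big\}\ \ge\ P\Big\{T<\frac\delta2\Big\}\prod_{|\epsilon|<N}P\Big\{Z_\epsilon<\frac{\delta}{2^{N+1}}\Big\}\ >\ 0 .
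$$
On the event on the left, every $\mathrm{D_{KL}}(G_j,F_j)$ is less than $\delta$. This proves Theorem 1. $\square$

## Appendix B: Proof of Theorem 2

Set $w_\epsilon=G(B^j_\epsilon)$, $p_\epsilon=G(B^j_{\epsilon0}\mid B^j_\epsilon)$ and $Y_{\epsilon0}=h\{\eta_{\epsilon0}(j)\}$. By Lemma 1 and Pinsker's inequality $d(p,q)\ge2(p-q)^2$,
$$
\mathrm{D_{KL}}(G,F_j)\ge\sum_{\epsilon\in E^*}U_\epsilon,\qquad U_\epsilon=w_\epsilon(p_\epsilon-Y_{\epsilon0})^2 .
$$
The $U_\epsilon$ are independent and take values in $[0,1]$, where $e^{-u}\le1-u/2$. It follows that
$$
\mathbb E\exp\{-\mathrm{D_{KL}}(G,F_j)\}\le\exp\Big\{-\frac12\sum_{\epsilon\in E^*}\mathbb EU_\epsilon\Big\},
$$
and it suffices to show that $\sum_\epsilon\mathbb EU_\epsilon=\infty$.

By symmetry $\mathbb EY_{\epsilon0}=1/2$, so
$$
\mathbb EU_\epsilon=w_\epsilon\big\{(p_\epsilon-\tfrac12)^2+\mathrm{Var}(Y_{\epsilon0})\big\}.
$$
The inequality $\log x\le x-1$ gives $(p-\frac12)^2\ge d(p,\frac12)/4$. For $|\epsilon|=l-1$, the variable $Y_{\epsilon0}-\frac12$ is distributed as $\frac12\tanh(\sigma_l\xi/2)$, with $\xi$ standard normal. Since $\sigma_l\le\sigma_1$ and $\tanh$ is odd and concave on $[0,\infty)$,
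$$
|\tanh(\sigma_l\xi/2)|\ge\frac{\sigma_l}{\sigma_1}\,|\tanh(\sigma_1\xi/2)| .
$$
Thus $\mathrm{Var}(Y_{\epsilon0})\ge\rho(1)\mathrm{Var}(Y_0)/\rho(l)$, where $\mathrm{Var}(Y_0)>0$. Summing over $\epsilon$ and applying Lemma 1 to $F_{\theta_j}$,
$$
\sum_{\epsilon\in E^*}\mathbb EU_\epsilon\ \ge\ \frac14\,\mathrm{D_{KL}}(G,F_{\theta_j})+\rho(1)\,\mathrm{Var}(Y_0)\sum_{l=1}^\infty\frac1{\rho(l)} .
$$
The right-hand side is infinite under either hypothesis, which proves Theorem 2. $\square$
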